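# An order barrier for likelihood training of NeuralODE with Runge-Kutta time integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative NeuralODE is trained by applying a Runge-Kutta (RK) method to the flow equation together with Liouville's formula and maximizing the resulting log-likelihood. This computed likelihood need not belong to any probability density. Existing learning theory replaces it by an exact likelihood.

We analyze the computed likelihood itself and show that training removes the classical order of the solver. Consider networks with spatial Lipschitz constant at most $\Lambda$, step size $h$ and dimension $d\ge2$. In the large sample limit, the test log-likelihood of the trained model exceeds that of the true density by an amount of exact order $d\Lambda^{r+1}h^r$. For every RK method, $r$ equals one or two. It equals two exactly when the method is symplectic after identical stages are merged, and it equals one for all explicit methods. The same quantity is the sharp numerical term in the error decomposition for the Kullback-Leibler divergence. In dimension one we also analyze the trained generator. For explicit methods with rational weights and smooth non-Gaussian targets, its divergence from the target is of exact order $(h\Lambda)^2$. Finally, the adaptive Dormand-Prince solver reports arbitrarily inflated likelihoods for certain linear vector fields, at every tolerance.

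**Key words.** NeuralODE • Runge-Kutta time integration • order barrier • symplectic methods • statistical learning theory

**AMS subject classifications.** 68T05, 65L06, 65P10, 62G07

## 1. Introduction

In a generative NeuralODE, the flow of a neural vector field carries the data distribution to a Gaussian [6, 12]. By Liouville's formula, the log-determinant of the flow is the integral of the divergence along a trajectory. Implementations append this integral to the ODE as one more component, solve the enlarged system by an RK method, and maximize the resulting log-likelihood. They never compute a determinant, which is what makes the method affordable in high dimension.

How accurate must the solver be for this procedure to learn? For a fixed smooth field, a method of order $p$ has error $O(h^p)$. A trained field, however, is selected by maximizing the output of the solver, including its error. Take $\xi(x,t)=\Lambda\sin(\pi t/h)\,x$ and an even number $m=1/h$ of steps. The exact flow endpoint is the identity. With $z=h\Lambda$, the classical fourth order method multiplies the state alternately by $1\pm 2z/3+z^2/6$, and the divergence terms cancel. The reported density therefore has total mass
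$$
(1-z^2/9+z^4/36)^{-dm/2}\approx\exp(d\Lambda^2h/18).
$$
This error is of first order and has the sign that training rewards.

We prove that no RK method escapes such an effect, and we determine its size. To each Butcher tableau we attach a *learning order* $r\in\{1,2\}$, defined by a finite algebraic test.

- The trained model overstates the test log-likelihood by an amount of exact order $d\Lambda^{r+1}h^r$ (Theorem 4.1). Explicit methods have $r=1$, whatever their classical order. Gauss methods and the trapezoidal rule have $r=2$.
- The same amount must be added to the model and generalization errors when bounding the Kullback-Leibler divergence of the generator (Theorem 4.4).
- For $d=1$, training over all Lipschitz networks reduces the generator itself to first order accuracy, for explicit methods with rational weights and smooth non-Gaussian targets (Theorem 4.5).
- Step size control by the Dormand-Prince pair does not bound the inflation (Theorem 4.6).

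The effect has been seen in experiments. Biloš et al. [3, Appendix B.1] report that a flow trained with Euler steps improves its likelihood through excess mass. Onken and Ruthotto [18] and Ott et al. [19] show that coarsely discretized models lose invertibility or become dependent on their solver. In numerical analysis it is known that no RK method preserves volume for all divergence-free fields [10, 5, 16], and the Jacobian determinant of an RK step is studied in [1]. These results concern exactness for a given field and do not restrict the order. Our test uses the matrix familiar from algebraic stability [4] and symplecticity [13, Section VI.4]. Our treatment of coinciding stages adapts the reducibility argument of Hundsdorfer and Spijker [15].

Our starting point is the work of Ehrhardt, Gottschalk and Riedlinger [8]. They prove PAC learnability for NeuralODE discretized by the explicit midpoint rule, under the invertibility condition $h\Lambda<1/2$. Their empirical risk contains the exact Jacobian determinant of the discrete map. Marzouk et al. [17] use the exact flow. In both cases the model densities are normalized, so the effect above is absent. It is also absent from the analysis of trajectory regression in [21] and from the high order sampling guarantees for flow matching in [11]. For the computed likelihood, we find that keeping $h\Lambda$ at a small constant is insufficient for every RK method. The condition needed is $\Lambda^{r+1}h^r\to0$.

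Section 2 defines the learning order and constructs transport maps with inflated likelihood. Section 3 realizes them by ReQU networks and sets up empirical risk minimization. Section 4 contains the main results.

## 2. Runge-Kutta discretization of Liouville's formula

### 2.1. Flow maps and the computed likelihood

Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ its density. Let $\mathcal F_\Lambda$ be the set of fields $\xi:\mathbb R^d\times[0,1]\to\mathbb R^d$ such that $\xi$ and $D_x\xi$ are continuous and $\|D_x\xi\|\le\Lambda$ in operator norm. We use an $s$-stage RK method $(a_{ij},b_i,c_i)$, explicit or implicit, with $m$ steps of size $h=1/m$. We write $z=h\Lambda$.

Unless stated otherwise, the positive constants $c,C,K,z_0$ and the constants in $O(\cdot)$ depend only on the tableau. We take $z_0$ sufficiently small and $K$ sufficiently large.

**Assumptions 2.1.**

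- A1) The tableau satisfies $\sum_ib_i=1$ and $c_i=\sum_ja_{ij}\in[0,1]$.
- A2) The target is $\mu=(T^{-1})_*\nu$, where $T$ is the flow endpoint of a field in $\mathcal F_{\Lambda_0}$ and $\Lambda_0\ge1$. Its density is denoted by $f$.
- A3) We have $\Lambda\ge K\Lambda_0$ and $z\le z_0$.
- A4) We have $d\ge2$, or the method is explicit.

A1)–A3) are in force until the end of Section 4.3. A4) is used only where it is mentioned. Note that $mz=\Lambda\ge1$, so $m\ge 1/z_0$ is large.

We index the stages of all steps by $\alpha=(k,i)$, where $0\le k<m$ and $1\le i\le s$. Put $t_\alpha=(k+c_i)h$ and $B_\alpha=hb_i$. For $\beta=(k',j)$, let $A_{\alpha\beta}$ be $hb_j$ if $k'<k$, $ha_{ij}$ if $k'=k$, and $0$ if $k'>k$. Applied to the system $\dot y=\xi(y,t)$, $\dot l=\operatorname{div}\xi(y,t)$, the method gives
$$
Y_\alpha=x+\sum_\beta A_{\alpha\beta}\,\xi(Y_\beta,t_\beta),\qquad
\Psi_\xi(x)=x+\sum_\alpha B_\alpha\,\xi(Y_\alpha,t_\alpha),\tag{2.1}
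$$
and the *computed log-likelihood*
$$
\ell_\xi(x)=\log\varphi(\Psi_\xi(x))+\sum_\alpha B_\alpha\operatorname{div}\xi(Y_\alpha,t_\alpha).\tag{2.2}
$$
The stage equations are uniquely solvable by contraction. Each step differs from the identity by a $C^1$ map with Lipschitz constant $O(z)$, so $\Psi_\xi$ is a diffeomorphism. As in [8], the generated measure is $\mu_\xi=(\Psi_\xi^{-1})_*\nu$. Its density is $p_\xi=\varphi(\Psi_\xi)\det D\Psi_\xi$. We call
$$
\delta_\xi=\ell_\xi-\log p_\xi
$$
the *defect*. These definitions also make sense if each stage $\alpha$ uses its own $C^1$ field $v_\alpha$, with $\|Dv_\alpha\|\le\Lambda$, in place of $\xi(\cdot,t_\alpha)$. Let
$$
M_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j .
$$
The tableau is called symplectic if all $M_{ij}$ vanish.

**Lemma 2.2 (Representation of the Defect).** *The defect is a sum over the steps. With $Z_i=hDv_{(k,i)}(Y_{(k,i)})$, step $k$ contributes*
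$$
-\tfrac12\sum_{i,j}M_{ij}\operatorname{tr}(Z_iZ_j)+O(dz^3).
$$

*Proof.* The derivatives of the stages with respect to the starting point of the step satisfy $U_i=I+\sum_ja_{ij}Z_jU_j$. Hence the Jacobian of the step is
$$
J=I+\sum_ib_iZ_i+\sum_{i,j}b_ia_{ij}Z_iZ_j+O(z^3).
$$
Expanding $\log\det J=\operatorname{tr}\log J$ gives
$$
\log\det J=\sum_ib_i\operatorname{tr}Z_i+\tfrac12\sum_{i,j}M_{ij}\operatorname{tr}(Z_iZ_j)+O(dz^3).\tag{2.3}
$$
The first sum is the contribution of the step to (2.2). ∎

### 2.2. Reduction to independent stages

Stages with the same time evaluate the same function. We need to know to what extent they can still be controlled separately.

Call a partition of the stages *admissible* if the following holds for all classes $P,Q$. The time $t_\alpha=:t_P$ and the sum $\sum_{\beta\in Q}A_{\alpha\beta}=:A_{PQ}$ do not depend on the choice of $\alpha\in P$. We put $B_P=\sum_{\alpha\in P}B_\alpha$. A class meets either one step or two adjacent steps.

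**Lemma 2.3 (Stage Reduction).** *There is a coarsest admissible partition $\mathcal P$. It has the following properties.*

1. *If $v_\alpha$ depends only on the class of $\alpha$, then so does $Y_\alpha$.*
2. *Whether $(k,i)$ and $(k',j)$ lie in the same class depends only on $i$, $j$, $k-k'$ and the tableau.*
3. *There is a scalar field $u$ with $\sup|\partial_yu|<\Lambda$ and $\Psi_u(0)=0$ whose stage values $y_P$ for $x=0$ give pairwise distinct pairs $(y_P,t_P)$. Moreover, $u(\cdot,t_P)$ is constant near $y_P$.*

*Proof.* Property 1 holds for every admissible partition. Indeed, the fixed point iteration for (2.1) converges, because the block triangular matrix $(\Lambda|A_{\alpha\beta}|)$ has spectral radius $O(z)$. When it is started from $Y_\alpha=x$, every iterate is constant on classes.

Among the scalar fields with $\sup|\partial_yu|<\Lambda$, choose one that maximizes the number of distinct pairs $(y_\alpha,t_\alpha)$ for $x=0$. Let $\mathcal P$ be the partition according to equality of these pairs. At each time, the finitely many values $u(y_\alpha,t_\alpha)$ have difference quotients of modulus less than $\Lambda$. Interpolating them anew, we may assume that $u(\cdot,t_\alpha)$ is constant near $y_\alpha$. This does not change the stage values.

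Fix $Q\in\mathcal P$. Use a bump function to add a small number $\epsilon$ to $u(\cdot,t_Q)$ near $y_Q$, without changing $u$ near the other pairs. The new stage values are $y_\alpha+\epsilon\sum_{\beta\in Q}A_{\alpha\beta}$. Distinct pairs remain distinct, so by maximality no class splits. Thus $\mathcal P$ is admissible. Property 1, applied to $u$, shows that every admissible partition refines $\mathcal P$. In particular, $\mathcal P$ does not depend on $\Lambda$.

It follows that two stages are equivalent exactly when they have the same time and the same value for all scalar fields and all initial values. Since the preceding steps are bijections, this condition involves only the one or two steps that contain these stages. Shifting and rescaling time gives property 2.

Finally, let $y_*=\Psi_u(0)$ and replace $u(y,t)$ by $u(y+ty_*,t)-y_*$. By A1), $\sum_\beta A_{\alpha\beta}=t_\alpha$ and $\sum_\alpha B_\alpha=1$. The stage values therefore become $y_\alpha-t_\alpha y_*$ and the endpoint becomes $0$. This gives property 3. ∎

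A *stage family* is a collection $v=(v_P)_{P\in\mathcal P}$ of $C^1$ fields on $\mathbb R^d$ with $\|Dv_P\|\le\Lambda$. It defines $\Psi_v$, $\ell_v$, $p_v$, $\mu_v$ and $\delta_v$ through the reduced equations
$$
Y_P=x+\sum_QA_{PQ}v_Q(Y_Q),\qquad \Psi_v(x)=x+\sum_PB_Pv_P(Y_P).\tag{2.4}
$$
Each $\xi\in\mathcal F_\Lambda$ gives the family $v_P=\xi(\cdot,t_P)$. Lemma 3.1 will provide the converse, up to approximation.

If the method is explicit, then so is (2.4). To see this, order the classes by their first elements and compute $A_{PQ}$ from the first element of $P$. Then $A_{PQ}=0$ unless $Q$ precedes $P$.

### 2.3. The learning order

**Definition 2.4 (Learning Order).** For $P,Q\in\mathcal P$, let
$$
M_{PQ}=\sum_k\ \sum_{(k,i)\in P,\ (k,j)\in Q}M_{ij}.
$$
The learning order is $r=2$ if $M_{PQ}=0$ whenever $t_P,t_Q\in(0,1)$. Otherwise it is $r=1$.

Only classes that meet a common step can have $M_{PQ}\ne0$. By Lemma 2.3, the number $r$ therefore depends only on the tableau, and it can be computed with $m=3$.

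Symplectic tableaux have $r=2$. If the nodes $c_i$ are distinct modulo one, all classes are singletons, and $r=2$ is equivalent to symplecticity. The trapezoidal rule is not symplectic but has $r=2$. Its interior classes are $\{(k-1,2),(k,1)\}$, and $M_{11}+M_{22}=M_{12}=0$.

For $k\le m-2$, exactly $s$ stages have their time in $(kh,(k+1)h]$, and their weights sum to $h$. One of their classes thus satisfies $B_P\ge h/s$. We fix such a class and call it and its shifts the *pulse classes*. Put $\vartheta=A_{PP}/B_P$.

The expression $B_\alpha A_{\alpha\beta}+B_\beta A_{\beta\alpha}-B_\alpha B_\beta$ equals $h^2M_{ij}$ within a step and vanishes between different steps. Summing it over $\alpha,\beta\in P$ gives
$$
h^2M_{PP}=(2\vartheta-1)B_P^2.\tag{2.5}
$$
Hence $r=2$ implies $\vartheta=\frac12$. An explicit method has $\vartheta=0$, so $M_{PP}<0$ and $r=1$.

**Lemma 2.5 (Uniform Defect Bound).** *Every stage family satisfies $|\delta_v|\le Cd\Lambda^{r+1}h^r$ on $\mathbb R^d$.*

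*Proof.* Let $Z_P=hDv_P(Y_P)$. By Lemma 2.2,
$$
\delta_v=-\tfrac12\sum_{P,Q}M_{PQ}\operatorname{tr}(Z_PZ_Q)+O(dmz^3).
$$
The sum has $O(m)$ nonzero terms, each of size $O(dz^2)$. If $r=2$, only $O(1)$ terms remain, and $z^2\le mz^3$. In both cases $|\delta_v|\le Cdmz^{r+1}$, which is the claim. ∎

### 2.4. Existence of transport maps with inflated likelihood

A *block* consists of three consecutive steps. Classes that meet its middle step lie entirely in the block, and we only assign nonzero fields to these classes. Disjoint blocks then act one after the other, and their defects add.

**Lemma 2.6 (Exact Realization of Maps Close to the Identity).** *Let $g\in C^1(\mathbb R^d,\mathbb R^d)$ satisfy $\|Dg\|\le z/(2s)$. A block can realize the map $\mathrm{id}+g$. With $G=Dg(y)$, its defect at the starting point $y$ is*
$$
\operatorname{tr}\big[G(I+\vartheta G)^{-1}\big]-\log\det(I+G)
=(\tfrac12-\vartheta)\operatorname{tr}G^2+O(d\|G\|^3).\tag{2.6}
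$$

*Proof.* Use only the pulse class $P$ of the block, with
$$
v_P=B_P^{-1}\,g\circ(\mathrm{id}+\vartheta g)^{-1}.
$$
Since $|\vartheta|\,\|Dg\|\le\frac12$, this field is well defined, and $\|Dv_P\|\le(s/h)\cdot2\sup\|Dg\|\le\Lambda$. The stage equation $Y=y+\vartheta B_Pv_P(Y)$ has the solution $Y=y+\vartheta g(y)$. The block therefore returns $y+g(y)$, and $B_PDv_P(Y)=G(I+\vartheta G)^{-1}$. ∎

We can now transport $\mu$ exactly and prescribe a large defect at the same time.

**Theorem 2.7 (Transport with Small and with Large Defect).** *Assume A4). There is a constant $c>0$ such that, with $\gamma=cd\Lambda^{r+1}h^r$, the following holds. For each $y_0\in\mathbb R^d$ there are stage families $v^0,v^1$ which satisfy, on all of $\mathbb R^d$,*
$$
\Psi_{v^0}=T,\quad|\delta_{v^0}|\le\gamma/4,\qquad\qquad
\Psi_{v^1}=T+y_0,\quad\delta_{v^1}\ge\gamma .
$$

*Proof.* Let $N=\lfloor m/12\rfloor$, so that $4N$ blocks are available.

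Write $T$ as the composition of the flow maps over $N$ time intervals of length $1/N$. The derivative of each factor differs from $I$ by at most $e^{\Lambda_0/N}-1\le C\Lambda_0h$. By A3), this is at most $z/(2s)$. Lemma 2.6 thus realizes $T$ in the first $N$ blocks. Adding $y_0$ to the last factor realizes $T+y_0$. By (2.6), and because $\vartheta=\frac12$ when $r=2$, these blocks have a total defect of modulus at most
$$
Cd\Lambda_0^{r+1}h^r.\tag{2.7}
$$
For $v^0$, the remaining fields are zero. For $v^1$, we fill each of the remaining $N$ triples of blocks with a loop. By this we mean fields whose combined map is the identity and whose combined defect is at least $c'dz^{r+1}$, for some $c'>0$.

*The loop for $r=2$.* Let $\tau=z/(8s)$. Use Lemma 2.6 for the dilations by $e^\tau$, $e^\tau$ and $e^{-2\tau}$. Since $\vartheta=\frac12$, the left side of (2.6) sums to
$$
d\,\big(4\tanh(\tau/2)-2\tanh\tau\big)=d\,\big(\tau^3/2+O(\tau^5)\big).
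$$

*The loop for $r=1$.* There is a set $\mathcal S$ of one or two classes meeting the middle step such that $\kappa:=\sum_{P,Q\in\mathcal S}M_{PQ}\neq0$. Indeed, take one class with $M_{PP}\ne0$ if there is one, and otherwise two classes with $M_{PQ}\ne0$. For an explicit method take the pulse class, so that $\kappa<0$.

If $\kappa<0$, let $X=I$. If $\kappa>0$, then $d\ge2$. In that case let $X$ rotate each of $\lfloor d/2\rfloor$ orthogonal coordinate planes by a right angle, and let it vanish on any remaining coordinate. In both cases $\|X\|=1$ and $-\kappa\operatorname{tr}X^2\ge|\kappa|d/2$.

In the first block, put $v_P(y)=\Lambda Xy$ for $P\in\mathcal S$. In the second block, use the opposite sign on the shifted classes. By Lemma 2.2, each of the two blocks has defect at least $|\kappa|dz^2/4-Cdz^3$. They act by matrices
$$
E_\pm=I\pm\Lambda\sum_{P\in\mathcal S}B_PX+O(z^2),
$$
so $E_-E_+=I+O(z^2)$. By Lemma 2.6, the third block can realize $(E_-E_+)^{-1}$ with defect $O(dz^4)$.

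Together the loops contribute at least $c'Ndz^{r+1}$. This is at least $2\gamma$ if $c$ is small. For large $K$, the bound (2.7) is at most $\gamma/4$. ∎

**Remark 2.8.** A4) cannot simply be dropped. For $d=1$, an implicit Euler step has defect $Z+\log(1-Z)\le0$.

## 3. Generative Learning with the Computed Likelihood

### 3.1. Neural Networks with ReQU Activation

Let $\mathcal{NN}(L,W)$ be the set of fully connected networks $\eta_\theta:\mathbb R^{d+1}\to\mathbb R^d$ with $L$ layers, width at most $W$ and parameters $\theta$ in $[-1,1]$. The last layer is linear and the others use $\mathtt{ReQU}(x)=\max\{0,x\}^2$. We fix $L\ge\lceil\log_2(d+1)\rceil+2$ and use the hypothesis spaces
$$
\mathcal H_W=\mathcal{NN}(L,W)\cap\mathcal F_\Lambda .
$$

**Lemma 3.1 (Approximation of Stage Families).** *For each stage family $v$ there are networks $\eta_j\in\bigcup_W\mathcal H_W$ such that $\ell_{\eta_j}\to\ell_v$ and $\log p_{\eta_j}\to\log p_v$, locally uniformly and in $L^1(\mu)$.*

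*Proof.* If stage families converge in $C^1_{\rm loc}$, then $\Psi$, $D\Psi$ and $\ell$ converge locally uniformly, by the contraction property of the stage equations. Moreover, $|\ell|$ and $|\log p|$ are bounded by $C(d,\Lambda)(1+|\Psi(0)|^2+|x|^2)$. The measure $\mu$ is a Lipschitz image of $\nu$ and has moments of all orders. It therefore suffices to obtain locally uniform convergence of $\Psi$, $D\Psi$ and $\ell$. We use three approximations and a diagonal argument.

*Cutoff.* Multiplying $v$ by a factor slightly below one makes all Lipschitz constants less than $\Lambda$. For every ball and every $\epsilon>0$ there is a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals one on the ball and satisfies $|\nabla\chi(y)|\le\epsilon/(1+|y|)$. This is possible because $\int_0^\infty(1+t)^{-1}\,dt=\infty$. Each $v_P$ grows at most linearly, so $\chi v_P$ still has Lipschitz constant less than $\Lambda$ when $\epsilon$ is small. We may thus assume that the $v_P$ have compact support.

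*From a family to one field.* Take $u$ and $y_P$ from Lemma 2.3. At each stage time $t$ define
$$
\xi_R(y,t)=R\,u(y_1/R,t)\,e_1+\sum_{P:\,t_P=t}v_P(y-Ry_Pe_1).
$$
Interpolate linearly between stage times and extend constantly beyond them. The first term is constant on a slab around $Ry_Pe_1$ whose width is proportional to $R$. For large $R$, the derivatives of the terms therefore have disjoint supports, and $\xi_R$ has Lipschitz constant less than $\Lambda$.

Let $Y_P(x)$ solve (2.4). For $x$ in a fixed ball and large $R$, the points $Ry_Pe_1+Y_P(x)$ solve (2.1) for $\xi_R$. Since $\Psi_u(0)=0$, we obtain $\Psi_{\xi_R}=\Psi_v$ and $\ell_{\xi_R}=\ell_v$ on this ball.

*From a field to a network.* Only finitely many time slices of $\xi_R$ matter. Cut each of them off as above and approximate it in $C^1(\mathbb R^d)$ by a finite combination of tensor product quadratic B-splines. Multiply it by a quadratic B-spline in $t$ that takes its maximum value one at the corresponding stage time. Choose these time splines with disjoint supports. The sum over the slices then lies in $\mathcal F_\Lambda$.

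As in [2], this sum is a ReQU network. One layer computes the univariate splines. Further layers compute products or pass values on, using $x^2=\mathtt{ReQU}(x)+\mathtt{ReQU}(-x)$ and polarization. By homogeneity, the hidden parameters can be scaled into $[-1,1]$. Duplicating neurons in the last hidden layer does the same for the output weights. ∎

### 3.2. Empirical Risk Minimization

Let $X_1,\dots,X_n\sim\mu$ be independent. An empirical risk minimizer (ERM) over $\mathcal H\subset\mathcal F_\Lambda$ is a measurable maximizer $\widehat\eta$ of $\sum_i\ell_\eta(X_i)$. Define
$$
\varepsilon^{\rm model}=\inf_{\eta\in\mathcal H}\mathrm{KL}(\mu\|\mu_\eta),\qquad
\varepsilon^{\rm gen}=\sup_{\eta\in\mathcal H}\Big|\frac1n\sum_i\ell_\eta(X_i)-\mathbb E_\mu\ell_\eta\Big| .
$$
The *inflation* is
$$
\Gamma=\sup_{\xi\in\mathcal F_\Lambda}\mathbb E_\mu[\ell_\xi-\log f].
$$
For a normalized likelihood this quantity would be at most zero. By Lemma 3.1, the supremum is the same over stage families and over $\bigcup_W\mathcal H_W$. It is also unchanged if the divergence is replaced by an unbiased trace estimator, as in [12].

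**Lemma 3.2 (Large Sample Limit).** *There is $a=a(d,L)>0$ with the following property. Fix $h$ and $\Lambda$, let $W_n\to\infty$ with $W_n\le n^a$, and let $\widehat\eta_n$ be an ERM over $\mathcal H_{W_n}$. Then $\mathbb E_\mu[\ell_{\widehat\eta_n}-\log f]\to\Gamma$ in probability.*

*Proof.* Here constants may depend on $d,L,h,\Lambda,\mu$, and the exponents $k_1,k_2,k_3$ depend on $d,L$. The parameters of $\mathcal H_W$ form a compact set, so an ERM exists.

By induction over the layers, $\eta_\theta$ and $D_x\eta_\theta$ are bounded and Lipschitz in $(\theta,x)$ on $\{|x|\le R\}$, with constants at most $C(W(1+R))^{k_1}$. For $\eta_\theta\in\mathcal F_\Lambda$, the stage equations give $|Y_\alpha|\le C(|x|+W^{k_1})$. They also show that a change of the field changes the stage values by at most $C$ times its size at the old stage values. Hence $|\ell_{\eta_\theta}(x)|$ and its Lipschitz constant in $\theta$ are at most $C(W(1+|x|))^{k_2}$.

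There are $O(W^2)$ parameters, and $\mu$ has all moments. The bracketing bound for classes that are Lipschitz in a parameter [20, Example 19.7 and Corollary 19.35] gives $\mathbb E\,\varepsilon^{\rm gen}\le CW^{k_3}n^{-1/2}$. Take $a<1/(2k_3)$. The value $\mathbb E_\mu\ell_{\widehat\eta_n}$ is within $2\varepsilon^{\rm gen}$ of its supremum over $\mathcal H_{W_n}$, and Lemma 3.1 completes the proof. ∎

From now on, $\widehat\eta_n$ denotes such a sequence.

## 4. Main Results

### 4.1. The Order Barrier

**Theorem 4.1 (Order Barrier).** *Under A1)–A4),*
$$
c\,d\Lambda^{r+1}h^r\le\Gamma\le C\,d\Lambda^{r+1}h^r .
$$
*The expected computed log-likelihood of $\widehat\eta_n$ on a fresh sample converges in probability to $\mathbb E_\mu\log f+\Gamma$. The total mass of the reported density $\exp\ell_{\widehat\eta_n}$ is at least $\exp(\Gamma-o_P(1))$.*

*Proof.* For every stage family,
$$
\mathbb E_\mu[\ell_v-\log f]=\mathbb E_\mu\delta_v-\mathrm{KL}(\mu\|\mu_v).\tag{4.1}
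$$
The upper bound follows from Lemma 2.5. The lower bound follows from Theorem 2.7 with $y_0=0$. The convergence is Lemma 3.2. Finally, Jensen's inequality gives $\int e^{\ell}\,dx=\mathbb E_\mu e^{\ell-\log f}\ge\exp\mathbb E_\mu[\ell-\log f]$. ∎

Within the range A3), keeping the inflation below $\varepsilon$ takes a number of steps of order $(d\Lambda^{r+1}/\varepsilon)^{1/r}$, whatever the classical order of the method. If $h\Lambda$ is held fixed while $\Lambda$ grows, the inflation grows linearly in $\Lambda$. It is proportional to $d$, so it persists when likelihoods are reported per dimension.

For distinct nodes we can also identify the leading constant.

**Theorem 4.2 (Leading Constant).** *Let the nodes be distinct modulo one, and put*
$$
\kappa_d=\max\Big\{-\tfrac12\sum_{i,j}M_{ij}\operatorname{tr}(X_iX_j):\ X_i\in\mathbb R^{d\times d},\ \|X_i\|\le1\Big\}.
$$
*Then $|\Gamma-\kappa_d\Lambda^2h|\le Cd\Lambda^2h\,(h\Lambda+\Lambda_0/\Lambda)$.*

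*Proof.* Lemma 2.2 gives $\delta_v\le\kappa_dmz^2+Cdmz^3$. With (4.1), this is the upper bound.

All classes are singletons, so a single step can serve as the block in Lemma 2.6. Realize $T$ in $N_0=\lceil C\Lambda_0/z\rceil$ steps, and reserve $N_1=\lceil Cmz\rceil$ steps at the end. By A3),
$$
N_0+N_1+1\le C'm(z+\Lambda_0/\Lambda)\le m .
$$
Group the other steps in pairs, leaving at most one step idle. Let $(X_i)$ attain $\kappa_d$. Use the fields $\Lambda X_iy$ in the first step of each pair and their negatives in the second. Each of these steps has defect $\kappa_dz^2+O(dz^3)$.

Every pair acts by the same matrix $e^E$, with $\|E\|\le Cz^2$. If there are $N_2\le m$ pairs, let each reserved step realize $\exp(-N_2E/N_1)$. The choice of $N_1$ makes Lemma 2.6 applicable. The total map is then $T$. Each step outside the pairs has defect $O(dz^2)$, and $\kappa_d\le Cd$. This gives the lower bound. ∎

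**Remark 4.3.** For the explicit midpoint rule used in [8], the form to be maximized is $\frac12\operatorname{tr}(X_2^2-X_1X_2)$, so $\kappa_d=d$. The proof and (4.1) also give
$$
\mathrm{KL}(\mu\|\mu_{\widehat\eta_n})\le Cd(\Lambda^3h^2+\Lambda_0\Lambda h)+o_P(1).
$$
Let $n\to\infty$ and then $\Lambda\to\infty$ with $h\sim\Lambda^{-7/4}$. The generator converges to $\mu$ while its reported test likelihood tends to infinity. Good samples are therefore no evidence of a correct likelihood.

### 4.2. The Numerical Term in the Error Decomposition

For a normalized likelihood, an ERM satisfies $\mathrm{KL}\le\varepsilon^{\rm model}+2\varepsilon^{\rm gen}$. This is the basis of the PAC analysis in [8]. For the computed likelihood a third term is necessary.

**Theorem 4.4 (Sharp Error Decomposition).**

1. *For every $\mathcal H\subset\mathcal F_\Lambda$, every ERM satisfies*
$$
\mathrm{KL}(\mu\|\mu_{\widehat\eta})\le\varepsilon^{\rm model}+2\varepsilon^{\rm gen}+Cd\Lambda^{r+1}h^r .
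$$
2. *Assume A4), and let $\gamma=cd\Lambda^{r+1}h^r$ be as in Theorem 2.7. For all $n$ and $\varepsilon>0$ there is a set $\mathcal H\subset\bigcup_W\mathcal H_W$ of two networks with $\varepsilon^{\rm model}\le\varepsilon$ such that every ERM satisfies*
$$
\Pr\big(\mathrm{KL}(\mu\|\mu_{\widehat\eta})\ge\gamma/5\big)\ge1-e^{-n\gamma/4}.
$$

*Proof.* For $\eta\in\mathcal H$ we have $\mathbb E_\mu\ell_{\widehat\eta}\ge\mathbb E_\mu\ell_\eta-2\varepsilon^{\rm gen}$. Part 1 follows from (4.1) and Lemma 2.5.

For part 2, apply Theorem 2.7 with $|y_0|^2=\gamma/2$. Then $p_{v^0}=f$ and $\log p_{v^1}=\log f-y_0\cdot T-\gamma/4$. Consequently,
$$
\mathrm{KL}(\mu\|\mu_{v^1})=\gamma/4,\qquad \ell_{v^1}-\ell_{v^0}\ge\gamma/2-y_0\cdot T .
$$
The sample mean of $y_0\cdot T(X_i)$ is a centered Gaussian with variance $\gamma/(2n)$. So $v^1$ has the strictly larger empirical likelihood with probability at least $1-\frac12e^{-n\gamma/4}$.

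Approximate both families by Lemma 3.1. The divergences converge, and the empirical likelihoods converge for every sample. By Fatou's lemma, sufficiently close approximations have the stated properties. ∎

For a schedule $(\Lambda_n,h_n)$ within A3), the numerical error is thus negligible for all hypothesis spaces in $\mathcal F_{\Lambda_n}$ if and only if $\Lambda_n^{r+1}h_n^r\to0$.

### 4.3. The Trained Generator

The hypothesis space in Theorem 4.4 is chosen adversarially. In dimension one we can show that the generator also loses its order on the full spaces $\mathcal H_{W_n}$.

**Theorem 4.5 (Order of the Trained Generator).** *Let $d=1$.*

1. *With probability tending to one, $\mathrm{KL}(\mu\|\mu_{\widehat\eta_n})\le C(h\Lambda)^{2r}$.*
2. *Let the method be explicit with rational weights $b_i$. Let $f\in C^1$, and let $\mu$ not be Gaussian. There are $c_\mu,z_\mu>0$, depending only on $\mu$, $\Lambda_0$ and the tableau, such that for $h\Lambda\le z_\mu$, with probability tending to one,*
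$$
c_\mu(h\Lambda)^2\le\mathrm{KL}(\mu\|\mu_{\widehat\eta_n})\le C(h\Lambda)^2 .
$$

For comparison, suppose that $\ell$ is replaced by $\log p$ in the empirical risk. With the same networks and the same $h$, the divergence then tends to zero. This follows from Lemma 3.1 applied to $v^0$ and from the proof of Lemma 3.2. The error in part 2 is thus caused entirely by the discretization of Liouville's formula.

*Proof.* Consider a sequence of stage families $v^j$ with $\mathbb E_\mu[\ell_{v^j}-\log f]\to\Gamma$. By Lemma 3.2 it suffices to prove the bounds for the limit superior and limit inferior along every such sequence. We may pass to subsequences. Write $\Psi_j=\Psi_{v^j}$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Note that $e^{-\Lambda_0}\le T'\le e^{\Lambda_0}$. The first two steps use relaxation and convex duality in the manner of [9].

*Step 1: Relaxation.* Let $w$ lie in the cube $[-\Lambda,\Lambda]^{\mathcal P}$. The linear family $v_P(y)=w_Py$ has stage values $U_P(w)x$ and endpoint $J(w)x$, where $U_P$ and $J$ are positive and continuous. Put $S(w)=\sum_PB_Pw_P$. For a general family, set $w_P(x)=v_P'(Y_P(x))$. Then
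$$
\Psi_v'(x)=J(w(x)),\qquad
F(v):=\mathbb E_\mu\ell_v+\tfrac12\log2\pi=\int\big(S(w)-\tfrac12\Psi_v^2\big)\,d\mu .
$$

Conversely, every continuous function $w(x)$ with values in the cube arises in this way, with any prescribed value of $\Psi_v(0)$. To see this, choose primitives $g_P$ of $w_PU_P(w)$ and put $Y_P=x+\sum_QA_{PQ}g_Q$. Then $Y_P'=U_P(w)$ is bounded below by a positive constant, and $v_P=g_P\circ Y_P^{-1}$ is the required family. The constants of integration adjust $\Psi_v(0)$.

Let $\mathcal K$ be the convex hull of the points $(J(w),S(w))$, and let $V$ be the function whose graph is the upper boundary of $\mathcal K$. It is concave and continuous on a compact interval $\mathcal J\subset(0,\infty)$. On Lipschitz functions with $\Psi'\in\mathcal J$ almost everywhere, define
$$
\bar F(\Psi)=\int\big(V(\Psi')-\tfrac12\Psi^2\big)\,d\mu .
$$
Along a maximizing sequence $\Psi(0)$ is bounded. Weak-$*$ compactness of the derivatives and concavity therefore give a maximizer $\Psi_*$.

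Clearly $F(v)\le\bar F(\Psi_v)$. The function $(\Psi_*',V(\Psi_*'))$ takes values in $\mathcal K$. It is therefore a weak-$*$ limit of functions $(J(w),S(w))$ with rapidly oscillating step functions $w$. These step functions can be smoothed within the cube. Hence $\sup_vF(v)=\bar F(\Psi_*)$.

*Step 2: Duality.* Adding constants to $\Psi_*$ shows that $\int\Psi_*\,d\mu=0$. Put
$$
\lambda(x)=\frac1{f(x)}\int_x^\infty\Psi_*\,d\mu .
$$
The same formula with $T$ in place of $\Psi_*$ gives $1/T'$, because $f=\varphi(T)T'$. By Fubini's theorem, $\lambda\in L^1(\mu)$, and for all Lipschitz functions $\psi$,
$$
\int\Psi_*\psi\,d\mu=\int\lambda\psi'\,d\mu,\qquad
\int T\psi\,d\mu=\int\frac{\psi'}{T'}\,d\mu .\tag{4.2}
$$
Vary $\Psi_*$ toward any competitor $\Psi$. Concavity of $V$ and (4.2) give
$$
\int\big(V(\Psi')-V(\Psi_*')\big)\,d\mu\le\int\lambda(\Psi'-\Psi_*')\,d\mu .
$$
Thus, for almost every $x$, the value $\Psi_*'(x)$ maximizes $V(u)-\lambda(x)u$ over $u\in\mathcal J$. The maximum equals $H(x):=\max_w\big(S(w)-\lambda(x)J(w)\big)$. Another use of (4.2) gives
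$$
\bar F(\Psi_*)-F(v)=\int\big(H-S(w)+\lambda J(w)\big)\,d\mu+\tfrac12\|\Psi_v-\Psi_*\|_\mu^2 .
$$
The integrand is nonnegative. Hence $\|\Psi_j-\Psi_*\|_\mu\to0$, and along a subsequence the following holds for almost every $x$:
$$
\text{every accumulation point of }w^j(x)\text{ maximizes }S-\lambda(x)J .\tag{4.3}
$$

*Step 3: The upper bound.* The logarithm of the derivative of one step is an analytic function of the numbers $hw_P$, with the Taylor expansion (2.3). For a class $P$ that meets neither the first nor the last step, this gives
$$
\partial_P\log J=B_P+h^2\sum_QM_{PQ}w_Q+O(hz^2)=B_P+O(hz^r).
$$
Each $B_P/h$ is a sum of some of the $b_i$, so a nonzero $B_P$ satisfies $|B_P|\ge ch$. For such classes and any real number $\lambda$,
$$
\partial_P(S-\lambda J)=B_P\big(1-\lambda J\,(1+O(z^r))\big).
$$

Let $w$ maximize $S-\lambda J$. If $\lambda J(w)>1+Cz^r$, all these coordinates must equal $-\Lambda\operatorname{sign}B_P$. Then $S(w)\le-\Lambda+Cz$. Since $|\log J-S|\le C\Lambda z$, it follows that $J(w)\le e^{-\Lambda/2}\le\inf T'$. In the same way, $\lambda J(w)<1-Cz^r$ implies $J(w)\ge\sup T'$. In all cases, therefore,
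$$
(\lambda-1/J)(J-T')\le Cz^r|1-T'/J| .\tag{4.4}
$$

Put $\varrho_j=\Psi_j'/T'$ and $D_j=\int(\varrho_j+\varrho_j^{-1}-2)\,d\mu$. Subtracting the identities (4.2) with $\psi=\Psi_j-T$ gives
$$
\int(\Psi_*-T)(\Psi_j-T)\,d\mu+D_j=\int(\lambda-1/\Psi_j')(\Psi_j'-T')\,d\mu .
$$
Now use (4.3), (4.4) and dominated convergence, with a multiple of $1+|\lambda|$ as majorant. We obtain
$$
\|\Psi_j-T\|_\mu^2+D_j\le Cz^r\int|1-\varrho_j^{-1}|\,d\mu+o(1)
\le Cz^r\sqrt{D_j(D_j+2)}+o(1).
$$
The last step is the Cauchy-Schwarz inequality, together with $(1-\varrho^{-1})^2=(\varrho+\varrho^{-1}-2)\varrho^{-1}$ and $\int\varrho_j^{-1}d\mu\le D_j+2$. Since $z$ is small, absorbing $D_j$ on the left gives
$$
\limsup_j\big(\|\Psi_j-T\|_\mu^2+D_j\big)\le Cz^{2r}.\tag{4.5}
$$
Finally, the second identity in (4.2) gives
$$
\mathrm{KL}(\mu\|\mu_{v^j})=\int\big(\tfrac12(\Psi_j^2-T^2)-\log\varrho_j\big)d\mu
=\tfrac12\|\Psi_j-T\|_\mu^2+\int(\varrho_j-1-\log\varrho_j)\,d\mu .\tag{4.6}
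$$
The last integral is at most $D_j$. This proves part 1.

*Step 4: The lower bound.* Choose $q\in\mathbb N$ with $qb_i\in\mathbb Z$ for all $i$. Since (2.4) is explicit, $J$ is affine in each $w_P$ separately. Thus $\mathcal K$ is the convex hull of the images of the vertices of the cube. It follows that $V$ is piecewise linear. At its corners, including the endpoints of $\mathcal J$, its values lie in $(z/q)\mathbb Z$.

Since $f\in C^1$, we have $T\in C^2$. Since $\mu$ is not Gaussian, $T''$ has no zero on some compact interval $I$ of positive length. By (4.5), $\|\Psi_*-T\|_\mu\le Cz$. Hence $\lambda-1/T'=O_\mu(z)$ on $I$.

The function $\Psi_*$ is increasing and $T$ is Lipschitz. A deviation $\epsilon\le1$ between them at one point therefore forces a deviation of at least $\epsilon/2$ on an adjacent interval of length $\epsilon e^{-\Lambda_0}/2$. For small $z$ this gives $\Psi_*-T=O_\mu(z^{2/3})$ on $I$. Now
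$$
(\lambda-1/T')'=-(\Psi_*-T)-(\lambda-1/T')f'/f .
$$
For $z\le z_\mu$, the function $\lambda$ is consequently strictly monotone on $I$, with $0<\lambda\le2e^{\Lambda_0}$.

It follows that $\lambda(x)$ equals a slope of $V$ for only finitely many $x\in I$. At all other points, $V(u)-\lambda(x)u$ has a unique maximizer, which is a corner. For almost every $x\in I$ this corner is $\Psi_*'(x)$, and (4.3) gives $\Psi_j'(x)\to\Psi_*'(x)$.

Let $u_1<u_2$ be corners selected at points $x_1,x_2\in I$. Their optimality gives
$$
0<\lambda(x_2)(u_2-u_1)\le V(u_2)-V(u_1)\le\lambda(x_1)(u_2-u_1).
$$
So $V(u_2)-V(u_1)\ge z/q$, and
$$
u_2-u_1\ge\Delta:=\frac{z}{2qe^{\Lambda_0}} .
$$
Thus $\Psi_*'$ is a step function on $I$ whose values are at least $\Delta$ apart.

In every interval of length $\Delta$, the points at distance at least $\Delta/4$ from all these values have measure at least $\Delta/2$. The function $T'$ is strictly monotone and Lipschitz on $I$. Once $\Delta\le|T'(I)|$, we therefore have $|\Psi_*'-T'|\ge\Delta/4$ on a subset of $I$ of measure at least $|T'(I)|/(4\max_I|T''|)$. Fatou's lemma in (4.6) gives $\liminf_j\mathrm{KL}(\mu\|\mu_{v^j})\ge c_\mu z^2$. ∎

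### 4.4. Adaptive Step Size Control

Adaptive solvers are the usual safeguard against discretization error. We consider the Dormand-Prince 5(4) pair [7], which is used in [12]. It advances with the fifth order weights $b_i$ and estimates the error with the weights $e_i=b_i-\widehat b_i$. We let it monitor both the state and the log-density component.

**Theorem 4.6 (Inflation with Vanishing Error Estimate).** *For every $G\ge0$ there are real numbers $w_2,\dots,w_5$ with the following property. Let $\xi(x,t)=\sigma(t)x$, where*
$$
\sigma(t_0)=\sigma(t_0+h)=0,\qquad h\,\sigma(t_0+c_ih)=w_i\quad(i=2,\dots,5).
$$
*For every initial value, the Dormand-Prince step from $t_0$ to $t_0+h$ leaves the state unchanged and increases the log-density component by $dG$. Its error estimate is exactly zero in all components. For $G\le1$ one can choose $\max_i|w_i|\le C\sqrt G$.*

*Proof.* The nodes are $0,\frac15,\frac3{10},\frac45,\frac89,1,1$, so stages $1$, $6$ and $7$ contribute nothing. We have $b_2=e_2=0$ and
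$$
a_{32}=\tfrac9{40},\qquad(a_{42},a_{43})=(-\tfrac{56}{15},\tfrac{32}9),\qquad
(a_{52},a_{53},a_{54})=(-\tfrac{25360}{2187},\tfrac{64448}{6561},-\tfrac{212}{729}),
$$
$$
(b_3,b_4,b_5)=(\tfrac{500}{1113},\tfrac{125}{192},-\tfrac{2187}{6784}),\qquad
(e_3,e_4,e_5)=(-\tfrac{71}{16695},\tfrac{71}{1920},-\tfrac{17253}{339200}).
$$
The stage values are $U_iy$, where $U_i=1+\sum_ja_{ij}g_j$ and $g_i=w_iU_i$. It suffices to find $g_2,\dots,g_5$ with $U_3,U_4,U_5>0$ and
$$
\sum b_ig_i=0,\qquad\sum e_ig_i=0,\qquad\sum\frac{e_ig_i}{U_i}=0,\qquad\sum\frac{b_ig_i}{U_i}=G .\tag{4.7}
$$
Take $(g_3,g_4,g_5)=\tau\,(\frac{21}{125},-\frac{24}{125},-\frac{112}{729})$. Then
$$
(b_ig_i)_{i=3}^5=\frac{\tau}{424}(32,-53,21),\qquad
(e_ig_i)_{i=3}^5=\frac{71\tau}{1590000}(-16,-159,175).
$$
The first two equations in (4.7) hold. The other two hold if
$$
\frac{16}{U_3}+\frac{159}{U_4}=\frac{175}{U_5},\qquad
G=\frac{2\tau}{25}\Big(\frac1{U_3}-\frac1{U_4}\Big).\tag{4.8}
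$$
Here
$$
U_3=1+\tfrac9{40}g_2,\qquad U_4=1-\tfrac{56}{15}g_2+\tfrac{224}{375}\tau,\qquad
U_5=1-\tfrac{25360}{2187}g_2+\tfrac{18656}{10935}\tau .
$$
As $(g_2,\tau)$ varies, these values fill the plane
$$
U_3-1=\kappa_4(U_4-1)-\kappa_5(U_5-1),\qquad \kappa_4=\tfrac{5247}{7616},\quad\kappa_5=\tfrac{6561}{27200}.
$$
Note that $0<\kappa_5<\kappa_4<1$. For $1\le\rho<175/159$ put
$$
\psi=\frac{16\rho}{175-159\rho}\ge1,\qquad
U_4=\frac{1-\kappa_4+\kappa_5}{\psi-\kappa_4+\kappa_5\rho},\qquad U_3=\psi U_4,\qquad U_5=\rho U_4 .
$$
This point lies in the plane, has positive coordinates and satisfies the first equation in (4.8). We have $U_4\le1$. We also have $U_3\le1$, because $\kappa_4-\kappa_5\rho\le\psi(\kappa_4-\kappa_5)$. Hence $g_2\le0$ and $\tau\le-\frac{375}{224}(1-U_4)$. The second equation in (4.8) now gives
$$
G(\rho)\ge\frac{15}{112}\Big(1-\frac1\psi\Big)\Big(\frac1{U_4}-1\Big)\ge c(\rho-1)^2 .
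$$
The function $G(\rho)$ is continuous and vanishes at $\rho=1$. By the first inequality, it tends to infinity as $\rho\to175/159$. So it takes every value in $[0,\infty)$.

If $G\le1$, then $\rho$ stays in a compact part of its range. There the $w_i=g_i/U_i$ are smooth in $\rho$ and vanish at $\rho=1$. Therefore $|w_i|\le C(\rho-1)\le C\sqrt G$. ∎

The standard controller [14, Section II.4] chooses its first step from two evaluations of the field and later steps from scaled error estimates. On the zero field it starts with a fixed default step and then enlarges the step by a fixed factor. It therefore satisfies the hypothesis of the next statement. The device of first recording where a solver samples the zero function goes back to Kahan's argument against automatic quadrature [22].

**Corollary 4.7 (No Tolerance Bounds the Inflation).** *Let the step sizes after the first be determined by scaled error estimates. Suppose that, on the zero field, the solver uses a finite set of evaluation times that depends neither on the initial value nor on the tolerances. Suppose also that it accepts a step of length $h_*$ in $[0,1]$ whose interior nodes are used nowhere else.*

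*Then for every $G\ge0$ there is a smooth field $\sigma(t)x$ whose exact and computed flow endpoints are the identity, and for which the solver reports*
$$
\ell(x)=\log\varphi(x)+dG
$$
*for all $x$ and all tolerances. Within $\mathcal F_\Lambda$ one can achieve $G=c\min\{1,(\Lambda h_*)^2\}$.*

*Proof.* Use narrow bumps to give $\sigma$ the values $w_i/h_*$ at the four interior nodes of that step and the value zero at all other evaluation times. Add a bump of small amplitude between evaluation times so that $\int_0^1\sigma\,dt=0$. This can be done with $\sup|\sigma|\le\max_i|w_i|/h_*$. All error estimates vanish, so the solver takes the same steps as for the zero field. Theorem 4.6 gives the claim. ∎

These results concern the training objective and its global maximizers under a spatial Lipschitz bound. They do not say which of these fields a given gradient method reaches. If sufficiently many derivatives in space and time are bounded uniformly over the hypothesis space, the classical theory applies again and the defect is $O(h^p)$. The exact order of the trained generator on the full spaces $\mathcal H_{W_n}$ remains open for $d\ge2$.
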